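\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\re}{\operatorname{Re}}

\newtheorem{prop}{Proposition}
\newtheorem{thm}[prop]{Theorem}
\newtheorem{defi}[prop]{Definition}
\newenvironment{demo}{\par\noindent{\em Proof}.\ }{\hfill$\square$\medskip\par}
\newenvironment{rmk}{\refstepcounter{prop}\medskip\par\noindent
\textbf{Remark \theprop\ }}{\medskip\par}

\title{The cost of keeping an unstable goodwill stationary\\
by nonnegative advertising}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the stochastic delay model of advertising of Gozzi and Marinelli
when the uncontrolled goodwill is exponentially unstable, so that it has no
invariant measure. We determine when nonnegative advertising can make the
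goodwill stationary, and we compare its least mean square $C^+$ with the
explicit value $C$ that controls of both signs would achieve. Whenever $C^+$
is finite, $C^+\geq 2C$, and the constant $2$ is optimal. If moreover the
delay in the state is a pure forgetting term, then
$C^+\leq 2(1+\sqrt{2\log\kappa})^2C$, where $\kappa$ is at most the forgetting
rate times the mean forgetting time. This bound does not depend on the number
of unstable roots or on the delay in the control. With no delay in the control,
we show that truncated Erlang forgetting laws attain the order $\log\kappa$,
whereas $C^+\leq105\,C$ if forgetting takes place at a single lag.
\end{abstract}

\section{Introduction}
This paper concerns the linear stochastic delay differential equation (SDDE)
that Gozzi and Marinelli \cite{GM} proposed for the goodwill of a product. It
adds to the model of Nerlove and Arrow \cite{NA} a noise, a distribution of
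forgetting times, and a lag in the effect of advertising. Section 4 of
\cite{GM} assumes that the uncontrolled equation has an invariant measure,
which excludes strong delayed forgetting. Beyond that range the goodwill
oscillates with exponentially growing amplitude. We ask how much advertising
is needed to make it stationary again. The difficulty is that spending is
nonnegative, while the noise pushes the goodwill in both directions.

Later work on the model has dealt mostly with its Hamilton-Jacobi-Bellman
equation and with optimal feedbacks (see e.g. Gozzi, Marinelli and Savin
\cite{GMS}, Gozzi and Masiero \cite{GMas}, de Feo \cite{dF}, de Feo and
\'Swi\c{e}ch \cite{dFS}). The uncontrolled equation has a stationary solution
exactly when all its characteristic roots have negative real part (Gushchin
and K\"uchler \cite{GK}). Hayes \cite{Hayes} found the stability region for a
single lag. Krisztin \cite{Kr} and, in general, Bernard and Crauste \cite{BC}
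proved that a single lag is the least stable distribution with a given mean.

Two results of control theory are closest to our question. First, for finite
dimensional systems with controls of both signs, Braslavsky, Middleton and
Freudenberg \cite{BMF} showed that the least power needed for stabilization
against input noise is proportional to the sum of the real parts of the
unstable poles. Second, by Saperstone and Yorke \cite{SY} and Brammer
\cite{Br}, a controllable system with one input remains controllable with
nonnegative inputs if and only if it has no real eigenvalue. See also
\cite{HES} for the deterministic regulator with nonnegative controls, and
\cite{WHJS} for nonnegative feedbacks acting on one unstable pair. We know of
no estimate of the stationary power under a sign constraint that is uniform in
the number of unstable modes. Such uniformity matters for delay equations,
where this number is arbitrarily large.

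Let $C^+$ and $C$ be the least mean square of a control that makes an
exponentially unstable goodwill stationary, with and without the sign
constraint. The value $C$ is explicit. We prove that $C^+$ is finite if and
only if no characteristic root in the closed right half-plane is real or is
cancelled by the advertising lag. Assume this, and let the delayed term be a
pure forgetting term with total rate $\rho$ and mean lag $\tau$. If $a$ is the
instantaneous deterioration rate, then
$$
2\;\leq\;\frac{C^+}{C}\;\leq\;2\big(1+\sqrt{2\log\kappa}\,\big)^2,
\qquad \kappa=\min\{\rho/a,\ \rho\tau\}.
$$
The constant on the left cannot be improved, and neither can the order
$\log\kappa$ on the right. The examples attaining this order have distributed
forgetting and no delay in the control. In the model of Section 4 of
\cite{GM}, which has one forgetting lag and no delay in the control, the ratio
is instead at most $105$, however large $\kappa$ is.

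The upper bound comes from an explicit policy. The firm adds a constant to a
Gaussian policy and spends the positive part. It replaces the negative part by
later positive spending with the same effect on the unstable modes. Adding a
bias, clipping, and sending the negative part of a signal later are familiar
devices in optical communication (see \cite{AL}, \cite{FHV}). The logarithmic
lower bound comes from solutions of the adjoint equation that are sharply
peaked and have an exponentially small negative part.

We consider stationary regimes only. We do not compute $C^+$ exactly, and the
best constant in front of $\log\kappa$ remains unknown.

The material is arranged as follows. Section \ref{sec:model} states the
problem, and section \ref{sec:modes} reformulates it on the unstable modes.
Section \ref{sec:general} contains the criterion and the general bounds.
Section \ref{sec:point} treats a single forgetting lag, and section
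\ref{sec:example} gives the examples in which the logarithm appears.

\section{The advertising model}\label{sec:model}
For a measure $\nu$ on $[0,\infty)$ we write
$(\nu*y)(t)=\int y(t-s)\,\nu(ds)$ and
$\hat\nu(\lambda)=\int e^{-\lambda s}\nu(ds)$, and likewise for functions.
The goodwill $y$ and the advertising intensity $z$ are related by the SDDE
\begin{equation}\label{eq:sdde}
dy(t)=\big[-ay(t)-(\nu*y)(t)+(\beta*z)(t)\big]\,dt+\sigma\,dW(t),
\end{equation}
under the following conditions:
\begin{enumerate}
\item $a\geq0$, $\sigma>0$ and $r>0$;
\item $\nu$ is a finite signed measure on $(0,r]$;
\item $\beta=b_0\delta_0+b_1(-s)\,ds$, with $b_0\geq0$ and
$b_1\in L^2([-r,0];\R_+)$.
\end{enumerate}
In the notation of \cite{GM}, $a=-a_0$, and $\nu(ds)=-a_1(-s)\,ds$ or, for a
single lag, $\nu=-a_1\delta_r$. We speak of \emph{pure forgetting} if
$\nu\geq0$. In that case $\rho=\nu((0,r])$ is the forgetting rate and
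$\tau=\rho^{-1}\int s\,\nu(ds)$ is the mean forgetting time.

Set
$$
Lf=f'+af+\nu*f,\qquad \Delta(\lambda)=\lambda+a+\hat\nu(\lambda).
$$
The zeros of $\Delta$ are called roots and are counted with multiplicity.
Since $\hat\nu$ is bounded on every right half-plane, such a half-plane
contains finitely many roots. Let $\Lambda$ be the family of roots with
$\re\lambda\geq0$. \emph{Throughout the paper we assume that some root has
strictly positive real part.}

\begin{defi}
Let $(\mathcal F_t)_{t\in\R}$ be a filtration, and let the increments of $W$
be those of an $(\mathcal F_t)$-Brownian motion. A \emph{regime} is a
progressively measurable pair $(y,z)$, with $y$ continuous, that solves
\eqref{eq:sdde} on $\R$, satisfies $\E z(0)^2<\infty$, and is such that the
finite dimensional laws of
$$
\big(y(t+\cdot),\ z(t+\cdot),\ W(t+\cdot)-W(t)\big)
$$
do not depend on $t$. It is \emph{admissible} if $z\geq0$.
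\end{defi}
The probability space may vary with the regime, and $y$ is not required to
have any moment. The quantities to be compared are
$$
C=\inf_{\text{regimes}}\E z(0)^2,\qquad
C^+=\inf_{\text{admissible regimes}}\E z(0)^2 ,
$$
with $\inf\emptyset=\infty$. They correspond to the quadratic cost of Section
6 of \cite{GM}.

We denote by $Z$ a standard normal variable, and by $x^+$ and $x^-$ the
positive and negative parts of $x$. The norm $\|\cdot\|_p$ is that of
$L^p(\R_+)$ for functions and that of $L^p(\Omega)$ for random variables.

\begin{rmk}\label{rmk:scale}
If $b_1=0$ and $b_0>0$, multiplying $y$ and $z$ by constants shows that $C$
and $C^+$ are proportional to $\sigma^2/b_0^2$. Their ratio is therefore
independent of $\sigma$ and $b_0$. It is also unaffected by a change of the
unit of time.
\end{rmk}

\section{Reformulation on the unstable modes}\label{sec:modes}
Let $\bar\cK$ be the space of real linear combinations of the real and
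imaginary parts of $t^je^{-\lambda t}$, where $\lambda\in\Lambda$ and $j$ is
less than the multiplicity of $\lambda$. Let $\cK$ be the subspace obtained
from the roots with $\re\lambda>0$; thus $\cK=\bar\cK\cap L^2(\R_+)$. Every
$g\in\bar\cK$ solves the adjoint equation
\begin{equation}\label{eq:adj}
g'(t)=ag(t)+\int g(t+s)\,\nu(ds).
\end{equation}
Put $(\cB g)(t)=\int g(t+s)\,\beta(ds)$ and, for a given regime,
$$
X_g(t)=g(t)y(t)-\int\!\!\int_{t-s}^t g(u+s)y(u)\,du\,\nu(ds)
+\int\!\!\int_{t-s}^t g(u+s)z(u)\,du\,\beta(ds).
$$
This is the scalar product of $(g(t),g(t-\cdot))$ with the Hilbert space state
of Section 3 of \cite{GM}.

\begin{prop}\label{prop:id}
For every regime and every $g\in\bar\cK$,
\begin{equation}\label{eq:dX}
dX_g(t)=(\cB g)(t)z(t)\,dt+\sigma g(t)\,dW(t).
\end{equation}
If $g$ is bounded on $\R_+$, the family $(X_g(t))_{t\geq0}$ is tight. If
$g\in\cK$, then
\begin{equation}\label{eq:xi}
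\xi_g:=\int_0^\infty(\cB g)(t)z(t)\,dt+\sigma\int_0^\infty g(t)\,dW(t)
\end{equation}
is square integrable and coincides a.s. with an $\mathcal F_0$-measurable
variable.
\end{prop}
\begin{demo}
Differentiate $X_g$ and use \eqref{eq:sdde}. The terms $g\cdot(\nu*y)$ and
$g\cdot(\beta*z)$ cancel, and the coefficient of $y(t)$ vanishes by
\eqref{eq:adj}. This gives \eqref{eq:dX}. Moreover,
$$
|X_g(t)|\leq \mathrm{const}\cdot\sup_{[t,t+r]}|g|\cdot
\Big(\sup_{[t-r,t]}|y|+\int_{t-r}^t|z(u)|\,du\Big),
$$
and the last factor is tight by stationarity. Hence $X_g$ is tight for bounded
$g$, and $X_g(t)\to0$ in probability for $g\in\cK$. In the latter case both
integrals in \eqref{eq:xi} converge in $L^2(\Omega)$, since $g$ and $\cB g$
decay exponentially. Thus $\xi_g=-X_g(0)$.
\end{demo}

To construct regimes we shall use the following division property.
\begin{itemize}
\item[(D)] Let $F$ be bounded and holomorphic on $\{\re\lambda>-1\}$ and real
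on the real axis. If $F$ vanishes on $\Lambda$, with multiplicities, then
$F=\Delta\hat f$ for some real $f\in L^1(\R_+)\cap L^2(\R_+)$.
\end{itemize}
Indeed, for small $\varepsilon>0$ the quotient $F/\Delta$ is holomorphic and
$O(1/(1+|\lambda|))$ on $\{\re\lambda\geq-\varepsilon\}$. By the Paley-Wiener
theorem it equals $\hat f$, with $e^{\varepsilon t}f\in L^2(\R_+)$.

The formula for $C$ in the next proposition is a version, for delay equations,
of the result of \cite{BMF}. That roots on the imaginary axis cost nothing is
the vanishing energy phenomenon studied by Priola and Zabczyk \cite{PZ}.

\begin{prop}\label{prop:C}
Assume that $\hat\beta$ does not vanish on $\Lambda$, and let
$$
d=\min\{\|\cB g\|_2^2:\ g\in\cK,\ g(0)=1\}.
$$
Then $C=\sigma^2/d\in(0,\infty)$. Moreover:
\begin{itemize}
\item[(i)] for every regime there is a centred Gaussian variable $v$ with
$\E[z(0)v]=\E v^2\geq C$;
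\item[(ii)] the infimum $C$ is approached by regimes whose control is a centred
Gaussian process;
\item[(iii)] if $b_1=0$, then
$C=2\sigma^2b_0^{-2}\sum_{\lambda\in\Lambda}\re\lambda$.
\end{itemize}
\end{prop}
\begin{demo}
On the functions $t^je^{-\lambda t}$ with a given $\lambda$, the operator
$\cB$ is triangular with diagonal entries $\hat\beta(\lambda)\neq0$. It is
therefore a bijection of $\bar\cK$ and of $\cK$, and $0<d<\infty$.

Given a regime, let $v$ be the orthogonal projection of $z(0)$ on the Wiener
integrals $\int f\,dW$, $f\in L^2(\R)$. By stationarity there is
$\theta\in L^2(\R)$, with $\int\theta^2=\E v^2$, such that
$$
\E\Big[z(t)\int f\,dW\Big]=\int\theta(t-s)f(s)\,ds .
$$
Since $z$ is adapted, $\theta$ vanishes on $(-\infty,0)$. If $f$ is supported
in $\R_+$ and $g\in\cK$, Proposition \ref{prop:id} gives
$\E[\xi_g\int f\,dW]=0$. It follows that
$\sigma g(s)+\int_0^\infty(\cB g)(s+u)\theta(u)\,du=0$ for almost every
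$s\geq0$, and by continuity for $s=0$:
\begin{equation}\label{eq:moment}
\int_0^\infty\theta\,\cB g\,dt=-\sigma g(0).
\end{equation}
The Cauchy-Schwarz inequality now yields $\E z(0)^2\geq\E v^2\geq\sigma^2/d$.

Conversely, fix $T\geq1$. The map $g\mapsto\|\cB g\|_{L^2(0,T)}$ is a Euclidean
norm on $\bar\cK$. Hence there is a function $\theta$, smooth on $[0,T]$ and
zero elsewhere, that satisfies \eqref{eq:moment} for all $g\in\bar\cK$, with
$$
\|\theta\|_2^2=\sigma^2/d_T,\qquad
d_T=\min\{\|\cB g\|_{L^2(0,T)}^2:\ g\in\bar\cK,\ g(0)=1\}.
$$
Taking $g=t^je^{-\lambda t}$ in \eqref{eq:moment} shows that
$\sigma+\hat\beta\hat\theta$ vanishes on $\Lambda$, with multiplicities. By (D)
there is $k\in L^2(\R_+)$ with $Lk=\sigma\delta_0+\beta*\theta$ in the sense of
distributions. That is, $k(0+)=\sigma$ and
$k'=-ak-\nu*k+\beta*\theta\in L^2(\R_+)$. By the stochastic Fubini theorem,
$$
y(t)=\int_{-\infty}^tk(t-s)\,dW(s),\qquad
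z(t)=\int_{-\infty}^t\theta(t-s)\,dW(s)
$$
form a regime, and its cost is $\sigma^2/d_T$.

The numbers $d_T$ increase with $T$ and do not exceed $d$. Their minimizers
are therefore bounded in $\bar\cK$. A limit point $g$ as $T\to\infty$ satisfies
$g(0)=1$ and $\|\cB g\|_2^2\leq\lim d_T$. Thus $\cB g\in\cK$, hence $g\in\cK$
and $\lim d_T=d$. This proves $C=\sigma^2/d$, (i) and (ii).

Finally, let $\lambda_1,\dots,\lambda_n$ be the roots with positive real part.
The Takenaka-Malmquist functions $e_j$, defined by
$$
\hat e_j(\lambda)=\frac{\sqrt{2\re\lambda_j}}{\lambda+\lambda_j}
\prod_{i<j}\frac{\lambda-\bar\lambda_i}{\lambda+\lambda_i},
$$
form an orthonormal basis of the complexification of $\cK$. Hence the maximum
of $g(0)^2/\|g\|_2^2$ on $\cK$ is $\sum_j|e_j(0)|^2=2\sum_j\re\lambda_j$, which
gives (iii).
\end{demo}

The sign constraint produces a further restriction, which bears on the mean
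spending.

\begin{prop}\label{prop:mean}
Let $(y,z)$ be an admissible regime and $m=\E z(0)$. For every $g\in\cK$,
\begin{equation}\label{eq:mean}
m\,\|(\cB g)^-\|_1\ \geq\
\E\Big(\sigma\|g\|_2\,Z-m\int_0^\infty\cB g\,dt\Big)^+ .
\end{equation}
\end{prop}
\begin{demo}
Let $G=\sigma\int_0^\infty g\,dW$. By \eqref{eq:xi} and $z\geq0$,
$$
\int_0^\infty(\cB g)^-z\,dt\ \geq\ (G-\xi_g)^+ .
$$
The variable $\xi_g$ is independent of $G$ and has mean
$m\int_0^\infty\cB g\,dt$. Take expectations and apply Jensen's inequality
conditionally on $G$.
\end{demo}
Note that $\E(sZ-x)^+$ increases in $s>0$ and decreases in $x$, and that
\begin{equation}\label{eq:tail}
\log\E(Z-x)^+\sim-x^2/2\qquad\text{as }x\to+\infty .
\end{equation}

\section{Delays in the state and in the control}\label{sec:general}
In this section $\beta$ is general. We first name the spending profiles that
can stand in for one unit of negative advertising.

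\begin{defi}
A finite measure $\mu\geq0$ on $[0,\infty)$ is \emph{compensating} if there is
$\varphi\in L^1(\R_+)$, extended by zero to $\R$, such that
$L\varphi=\delta_0+\mu$ in the sense of distributions.
\end{defi}
Equivalently, $\Delta\hat\varphi=1+\hat\mu$. In particular $\hat\mu=-1$ on
$\Lambda$, so the mass of $\mu$ is at least $1$.

\begin{thm}\label{th:main}
An admissible regime exists if and only if
\begin{equation}\label{eq:H}
\lambda\notin\R\quad\text{and}\quad\hat\beta(\lambda)\neq0
\qquad\text{for every }\lambda\in\Lambda .
\end{equation}
If \eqref{eq:H} holds, compensating measures exist, and the mass $K$ of any of
them satisfies
\begin{equation}\label{eq:main}
2\,C\ \leq\ C^+\ \leq\ 2\big(1+\sqrt{2\log K}\,\big)^2\,C .
\end{equation}
\end{thm}
\begin{demo}
Suppose that an admissible regime exists and that \eqref{eq:H} fails at some
$\lambda\in\Lambda$. Let $g(t)=\re e^{-\lambda t}$. Since $\beta\geq0$, either
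way of failing gives $\cB g\geq0$. If $\re\lambda>0$, the left side of
\eqref{eq:mean} is zero and the right side is positive, which is impossible.
If $\re\lambda=0$, then \eqref{eq:dX} gives
$$
X_g(t)-X_g(0)\geq\sigma\int_0^tg\,dW .
$$
The left side is tight, while the right side is centred Gaussian with variance
tending to infinity. This is again impossible.

Assume \eqref{eq:H} from now on. Consider the product
\begin{equation}\label{eq:prod}
F(\lambda)=\prod_{\alpha+i\omega\in\Lambda,\ \omega>0}
\big(1+e^{(\alpha-\lambda)\pi/\omega}\big).
\end{equation}
It vanishes on $\Lambda$, with multiplicities. Expanding it gives
$F=1+\hat\mu$, where $\mu$ is a finite sum of positive atoms. By (D), $\mu$ is
compensating.

For the lower bound, take an admissible regime and let $v$ be as in
Proposition \ref{prop:C}(i). Since $z\geq0$ and $v$ is symmetric,
\begin{equation}\label{eq:two}
\|v\|_2^2=\E[z(0)v]\leq\E[z(0)v^+]\leq\|z(0)\|_2\,\|v\|_2/\sqrt2 .
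\end{equation}
Hence $\E z(0)^2\geq2\|v\|_2^2\geq2C$.

For the upper bound, let $\mu$ be any compensating measure, with mass $K$ and
associated function $\varphi$. Let $(y_0,z_0)$ be a regime in which $z_0$ is
centred Gaussian with variance $s^2$. For a constant $c\geq0$ put
$e=(z_0+c)^-$ and
\begin{equation}\label{eq:policy}
z=(z_0+c)^++\mu*e,\qquad
y=y_0+\frac{c\,\hat\beta(0)}{\Delta(0)}+\beta*\varphi*e .
\end{equation}
Here $\Delta(0)\neq0$ by \eqref{eq:H}, and the convolutions converge in
$L^2(\Omega)$. The pair $(y,z)$ is adapted and jointly stationary with the
increments of $W$, and $z\geq0$. Since $z-z_0=c+e+\mu*e$, we have
$$
L(y-y_0)=c\,\hat\beta(0)+\beta*(e+\mu*e)=\beta*(z-z_0).
$$
Thus $y-y_0$ has a locally absolutely continuous version, and $(y,z)$ is an
admissible regime.

Write $c=sx$. We have $\|(Z+x)^+\|_2\leq x+1/\sqrt2$ and
$$
\|(Z+x)^-\|_2^2=\int_0^\infty u^2\,\frac{e^{-(u+x)^2/2}}{\sqrt{2\pi}}\,du
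\leq\frac12\,e^{-x^2/2}.
$$
Minkowski's inequality therefore gives
$$
\|z(0)\|_2\leq s\Big(x+\frac{1+Ke^{-x^2/4}}{\sqrt2}\Big).
$$
With $x=2\sqrt{\log K}$ the right side equals $s\sqrt2\,(1+\sqrt{2\log K})$.
By Proposition \ref{prop:C}(ii) we may let $s^2$ decrease to $C$.
\end{demo}

The constant $c$ in \eqref{eq:policy} is what produces the logarithm. It makes
recourse to $\mu$ rare; with $c=0$ the same estimate would give only
$(1+K)^2/2$.

The mass of the measure defined by \eqref{eq:prod} grows exponentially with the
number of roots. Under pure forgetting a much smaller one is available.

\begin{thm}\label{th:forget}
Assume that $\hat\beta$ does not vanish on $\Lambda$.
\begin{itemize}
\item[(i)] Let $\nu\geq0$ and $\kappa=\min\{\rho/a,\rho\tau\}$, with
$\rho/0=\infty$. Then $\kappa\geq1$ and
$$
2\leq C^+/C\leq2\big(1+\sqrt{2\log\kappa}\,\big)^2 .
$$
\item[(ii)] Let $\nu$ have arbitrary sign, and let $\Lambda$ consist of two
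simple roots $\alpha\pm i\omega$, with $\omega>0$. Then
$$
2\leq C^+/C\leq2\big(1+\sqrt{2\pi\alpha/\omega}\,\big)^2 .
$$
\end{itemize}
\end{thm}
\begin{demo}
(i) Instability forces $\rho>0$. Hence $\Delta>0$ on $[0,\infty)$, and
\eqref{eq:H} holds. Put $N(t)=\nu((0,t])$ and
$$
\varphi(t)=\exp\Big(-at-\int_0^tN(u)\,du\Big),\qquad t\geq0 .
$$
This function is integrable and nonincreasing, and $\varphi(0)=1$. Therefore
$L\varphi=\delta_0+\mu$, where $\mu$ has the density
$$
\int_{(0,t]}\big(\varphi(t-s)-\varphi(t)\big)\,\nu(ds)\ \geq\ 0 .
$$
Since $\int_0^\infty(a+N)\varphi\,dt=1$, the mass of $\mu$ is
$$
K=(a+\rho)\int_0^\infty\varphi\,dt-1
=\int_0^\infty(\rho-N)\varphi\,dt
\leq\int_0^\infty(\rho-N(t))\,e^{-at}\,dt\leq\kappa .
$$
Now apply \eqref{eq:main}.

(ii) The product \eqref{eq:prod} has a single factor, so that
$\mu=e^{\pi\alpha/\omega}\delta_{\pi/\omega}$ and $\log K=\pi\alpha/\omega$.
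\end{demo}

\begin{rmk}
The constant $2$ is optimal. Let $\nu=\rho\delta_r$, $b_1=0$, $b_0>0$ and
$\rho>a>0$. The equation is unstable for large $r$ (see \cite{Hayes}), and by
(i) the ratio $C^+/C$ tends to $2$ as $\rho/a\downarrow1$, uniformly in these
$r$. By (ii), the ratio also tends to $2$ at any stability threshold where a
single simple pair $\pm i\omega\neq0$ crosses the imaginary axis and
$\hat\beta(i\omega)\neq0$.
\end{rmk}

\begin{rmk}
The same proofs apply to the costs $z^p$, $p>1$. Assume \eqref{eq:H} and let
$p'$ be the conjugate exponent. H\"older's inequality in \eqref{eq:two} gives
$\|z(0)\|_p\geq\sqrt C/\|Z^+\|_{p'}$ for every admissible regime. The policy
\eqref{eq:policy} with $x^2=2p\log K$ satisfies
$\|z(0)\|_p\leq s\,(2\|Z^+\|_p+\sqrt{2p\log K})$.
\end{rmk}

\section{The case of one forgetting lag and no delay in the control}
\label{sec:point}
We turn to the equation of Section 4 of \cite{GM},
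\begin{equation}\label{eq:point}
dy(t)=[-ay(t)-\rho\,y(t-r)+b_0z(t)]\,dt+\sigma\,dW(t),
\qquad \rho>0,\ b_0>0 .
\end{equation}
For large $\kappa$ we use a different policy, which keeps the goodwill above a
positive level and cancels the forgetting term. It is available for every
forgetting law.

\begin{prop}\label{prop:floor}
If $\nu\geq0$, $b_1=0$ and $b_0>0$, then
$C^+\leq4\sqrt6\,(a+\rho)\,\sigma^2/b_0^2$.
\end{prop}
\begin{demo}
By Remark \ref{rmk:scale} we may take $\sigma=b_0=1$. For $q>0$, the diffusion
$$
dx(t)=\Big(\frac1{x(t)}-\frac q2\Big)dt+dW(t)
$$
is a three-dimensional Bessel process with a constant drift added. It stays in
$(0,\infty)$ and has the invariant density $q^3x^2e^{-qx}/2$. Take its
stationary version and set
$$
y=x+\frac{q}{2(a+\rho)},\qquad z=\frac1x+ax+\nu*x .
$$
Then $z\geq0$, and $(y,z)$ solves \eqref{eq:sdde}. Since $\E x^2=12/q^2$ and
$\E x^{-2}=q^2/2$,
$$
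\|z(0)\|_2\leq\frac q{\sqrt2}+\frac{\sqrt{12}\,(a+\rho)}q .
$$
Minimizing over $q$ gives the claim.
\end{demo}

\begin{thm}\label{th:point}
Whenever \eqref{eq:point} has a root with positive real part,
$$
2\,C\leq C^+\leq105\,C,\qquad
C=\frac{2\sigma^2}{b_0^2}\sum_{\lambda\in\Lambda}\re\lambda .
$$
\end{thm}
\begin{demo}
Only the upper bound remains to be proved. By Remark \ref{rmk:scale} we may
take $\rho=\sigma=b_0=1$, so that $\kappa=\min\{1/a,r\}$. If $\kappa\leq100$,
Theorem \ref{th:forget} gives $C^+\leq33\,C$. Assume then that $a<1/100$ and
$r>100$. Proposition \ref{prop:floor} gives $C^+\leq10$, so it suffices to show
that $C\geq2/21$.

Consider the numbers $\omega_j=(2j+1)\pi/r$, with $j$ an integer, that lie in
$[1/8,1/2]$. There are at least $3r/(16\pi)-1\geq r/21$ of them. On the disc
$|\lambda-i\omega_j|\leq1/16$, the point $\lambda+a$ lies in the upper
half-plane and $1/16\leq|\lambda+a|\leq0.58$. The principal logarithm thus
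satisfies $|\log(\lambda+a)|\leq\log16+\pi<6$. Hence the map
$$
\lambda\mapsto i\omega_j-r^{-1}\log(\lambda+a)
$$
sends the disc into itself, and it has a fixed point $\lambda_j$ by Brouwer's
theorem.

We have $e^{-\lambda_jr}=-(\lambda_j+a)$, so $\lambda_j$ is a root, and
$$
\re\lambda_j=-r^{-1}\log|\lambda_j+a|\geq\frac1{2r}.
$$
The $\lambda_j$ are distinct, because the fixed point equation recovers
$\omega_j$ from $\lambda_j$. Counting also their conjugates, we obtain
$C\geq4\cdot\frac r{21}\cdot\frac1{2r}=\frac2{21}$.
\end{demo}

\begin{rmk}
The opposite sign, $\rho<0$, is also allowed in \cite{GM}. A root with positive
real part then forces $a<|\lambda+a|<|\rho|$, so that $\Delta(0)<0$ and there is
a positive real root. By Theorem \ref{th:main}, no admissible regime exists.
\end{rmk}

\section{An example with explicit roots}\label{sec:example}
We now show that Theorem \ref{th:point} does not extend to distributed
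forgetting, and that the order $\log\kappa$ in Theorem \ref{th:forget} is
exact. In this section $b_1=0$ and $\sigma=b_0=1$, so that $\cB g=g$.

A cluster of about $n$ roots near the point $1$ contributes an amount of order
$n$ to $C$. It forces $C^+$ to be of order $n^2$ at least.

\begin{prop}\label{prop:cluster}
There is an absolute constant $n_0$ with the following property. If
$n\geq n_0$ and the disc $|\lambda-1|\leq1/8$ contains at least $10n$ roots,
then every admissible regime satisfies $\E z(0)\geq n/10$.
\end{prop}
\begin{demo}
We first approximate polynomial multiples of $e^{-t}$ by elements of $\cK$.
Choose $q=10n$ roots $\lambda_1,\dots,\lambda_q$ in the disc. Let
$P(\lambda,t)$ be the Hermite interpolation polynomial of
$\lambda\mapsto e^{-\lambda t}$ at these nodes. For fixed $\lambda$, the
function $P(\lambda,\cdot)$ belongs to the complexification of $\cK$.

By the Hermite-Genocchi formula (see \cite{dB}), a divided difference of order
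$q$ is bounded by $1/q!$ times the maximum modulus of the $q$-th derivative on
the convex hull of its nodes. For $|\lambda-1|=1/8$ and $t\geq0$ this gives
$$
|e^{-\lambda t}-P(\lambda,t)|
\leq\frac{t^qe^{-7t/8}}{q!}\prod_{j=1}^q|\lambda-\lambda_j|
\leq2^{-q}\,\frac{(t/2)^q}{q!}\,e^{-7t/8}
\leq2^{-q}e^{-3t/8}.
$$
For a real polynomial $p$, put $|p|_R=\sum_k|p^{(k)}(0)|R^k$. In Cauchy's
formula
$$
\frac{(-t)^k}{k!}\,e^{-t}=\frac1{2\pi i}\oint_{|\lambda-1|=1/8}
\frac{e^{-\lambda t}}{(\lambda-1)^{k+1}}\,d\lambda
$$
replace $e^{-\lambda t}$ by $P(\lambda,t)$ and take real parts. Summing over
the monomials of $p$, we find $g\in\cK$ such that
\begin{equation}\label{eq:approx}
|p(t)e^{-t}-g(t)|\leq|p|_8\,2^{-q}e^{-3t/8},\qquad t\geq0 .
\end{equation}

Next we choose $p$. The Laguerre polynomials
$\ell_j(t)=\sum_{k\leq j}\binom jk(-t)^k/k!$ are orthonormal for the weight
$e^{-t}$ on $\R_+$. They satisfy $\ell_j'=-\sum_{i<j}\ell_i$ and
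$|\ell_j(t)|\leq e^{t/2}$ for $t\geq0$ (see \cite{Sz}). Set
$$
p=\frac1n\Big(\sum_{j=0}^{n-1}\ell_j\Big)^2,\qquad
h(t)=e^{-t/2}\sum_{j=0}^{n-1}\ell_j(t),\qquad
f(t)=p(t)e^{-t}=\frac{h(t)^2}n .
$$
Then $f\geq0$ and $\int_0^\infty f\,dt=1$. Also $h(0)=n$ and
$|h'|\leq\sum_{j<n}(j+1/2)=n^2/2$. Hence $f\geq n/4$ on $[0,1/n]$, and
$\|f\|_2\geq\sqrt n/4$.

Leibniz's rule and $\binom{i+k}{i}\leq2^{i+k}$ give
$|p_1p_2|_8\leq|p_1|_{16}|p_2|_{16}$. Since $|\ell_j|_{16}=17^j$, we get
$|p|_8\leq289^n$. As $289/2^{10}<e^{-1}$, the function $g$ in
\eqref{eq:approx} satisfies $|g(t)-f(t)|\leq e^{-n}e^{-3t/8}$. For large $n$,
therefore,
$$
\|g^-\|_1\leq3e^{-n},\qquad\int_0^\infty g\,dt\leq2,\qquad
\|g\|_2\geq\sqrt n/5 .
$$
If an admissible regime had $m=\E z(0)\leq n/10$, Proposition \ref{prop:mean}
would give
$$
\frac{3n}{10}\,e^{-n}\ \geq\ \frac{\sqrt n}5\,\E(Z-\sqrt n)^+ .
$$
By \eqref{eq:tail}, this is false for large $n$.
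\end{demo}

Erlang forgetting laws produce such clusters.

\begin{thm}\label{th:erlang}
There are absolute constants $c>0$ and $\rho_0$ with the following property.
Let $a=1$, $b_1=0$, $b_0>0$, $\rho\geq\rho_0$ and
$N=\lfloor\log_2\rho\rfloor$. Let $\nu$ be the measure of mass $\rho$ on
$(0,r]$ with density proportional to $s^{N-2}e^{-s}$. Then, for all
sufficiently large $r$, the equation has roots with positive real part,
$1\leq\tau\leq N$, $\kappa=\rho$, and
$$
C^+\ \geq\ c\,(\log\kappa)\,C .
$$
\end{thm}
\begin{demo}
Fix a large $\rho$. As $r\to\infty$ we have $\tau\to N-1$, which gives the
claims on $\tau$ and $\kappa$. Moreover $\hat\nu(\lambda)$ converges to
$\rho(1+\lambda)^{1-N}$ uniformly on $\{\re\lambda\geq-1/2\}$. On this
half-plane $\Delta$ thus converges uniformly to
$$
\Delta_\infty(\lambda)=\frac{(1+\lambda)^N+\rho}{(1+\lambda)^{N-1}} .
$$
The zeros of $\Delta_\infty$ are the $N$ points
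$$
-1+\rho^{1/N}e^{i\pi(2j+1)/N},\qquad0\leq j<N,
$$
and $\rho^{1/N}\to2$ as $\rho\to\infty$. The fraction of them in the open disc
$|\lambda-1|<1/8$ therefore tends to $(2/\pi)\arcsin(1/32)$, which exceeds
$1/60$. We take $\rho$ so large that this fraction exceeds $1/60$ and that all
the zeros have real part less than $3/2$.

For every $r$, the family $\Lambda$ lies in the compact set
$\{\re\lambda\geq0,\ |\lambda+1|\leq\rho\}$. By Hurwitz's theorem, for large $r$
it has at most $N$ members, all with real part at most $2$, and at least $N/60$
of them lie in the disc. Proposition \ref{prop:C}(iii) gives $C\leq4N$.
Proposition \ref{prop:cluster}, with $n=\lfloor N/600\rfloor$, gives
$C^+\geq n^2/100$. The ratio is thus at least a constant multiple of $N$.
\end{demo}

In these examples $\log(\rho\tau)\sim\log(\rho/a)$, so the logarithmic order is
exact in each of the two quantities defining $\kappa$.

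\begin{rmk}
When $b_1=0$, the order in Theorem \ref{th:forget}(ii) is exact as well. Choose
the unit of time so that $\alpha=1$, and hence $C=4$. The function
$g(t)=e^{-t}\cos\omega t$ satisfies $\|g^-\|_1\leq e^{-\pi/(2\omega)}$,
$\int_0^\infty g\,dt\leq1$ and $\|g\|_2\geq1/2$. By \eqref{eq:mean},
$$
2m\,e^{-\pi/(2\omega)}\geq\E(Z-2m)^+ .
$$
In view of \eqref{eq:tail}, this excludes $m^2\leq1/(2\omega)$ for small
$\omega$. Together with Theorem \ref{th:forget}(ii), it shows that for a single
unstable pair $C^+/C$ lies between two absolute positive multiples of
$1+\alpha/\omega$.
\end{rmk}

\end{document}
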